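# An Adam–Gibbs Law for Optimal Search in the Hierarchical Random Energy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the disorder must be examined to prepare a low-energy state of the Gaussian hierarchical random energy model, in its non-mean-field range $0<\sigma<1$. Among classical algorithms that read $\tau$ couplings per spin on each level, we find the exact large-$\tau$ asymptotics of the lowest mean energy density attainable in the thermodynamic limit. The entropy $s$ at that energy obeys the Adam–Gibbs law $\log\tau\asymp s^{-(1-\sigma)/\sigma}$, with an explicit log-periodic modulation. Keeping the $\sqrt\tau$ lowest states of each block is asymptotically optimal. For $N$ spins the exact ground state costs $\exp[\Theta(N^{1-\sigma})]$, and we find the sharp constant for coming within $o(N^{1-\sigma})$ of its energy.

---

Adam and Gibbs proposed that a glass is slow because it is running out of states, with a relaxation time whose logarithm is inversely proportional to the entropy [1]. Random first order theory derives a power law of this kind from a balance between entropy and surface energy [2,3]. Rigorous inequalities between lengths and times are known for local dynamics [4]. Nonlocal moves, however, can accelerate equilibration enormously [5], and this has been used to question the thermodynamic explanation [6]. One would therefore like to know whether the entropy imposes a cost that no choice of moves can avoid.

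The hierarchical random energy model (HREM) of Castellana, Decelle, Franz, Mézard and Parisi [7] is a natural place to ask. It has a surface energy, and its couplings can be learned only one at a time. The numerical study in [7] also suggests an algorithm, since it follows the $10^4$ lowest states through the recursion, alongside a coarse description of the others. What is lost if only the lowest states are kept, and can any other method do better?

Castellana [8] proved that the free energy of the HREM exists and is self-averaging, and bounded the freezing temperature from above. Search costs have been studied for a different geometry, in which a configuration is a path in a tree. There Pemantle [9] bounded the cost of a nearly optimal path. For the continuous random energy model, Addario-Berry and Maillard [10] found the hardness threshold, and Legrand and Maillard [11] analyzed beam search and conjectured it to be nearly optimal. We borrow the query model of these works. Residual energies that decay as a power of $\log\tau$ were predicted for annealing by Huse and Fisher [12].

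In this letter we determine the optimal relation between cost and entropy in the HREM, prefactor included. The freezing temperature enters the answer, and we prove along the way that it is positive.

Fix $0<\sigma<1$, and put $\theta=1-\sigma$ and $v_j=2^{j\theta}$. The system has $N=2^k$ Ising spins. A block $B$ of level $j$ is a dyadic interval of $2^j$ spins, with halves $B',B''$. Its energy is
$$H_B(S)=H_{B'}(S)+H_{B''}(S)+\epsilon_B(S),$$
with $H_B=\epsilon_B$ at level $0$. There is one coupling $\epsilon_B(S)$ for each block and each configuration of that block. The couplings are independent centered Gaussians, of variance $v_j$ at level $j$. We write $H$ for the energy of the whole system.

The limit $\phi(T)=\lim N^{-1}T\,\mathbb E\log\sum_Se^{-H(S)/T}$ exists [8] and is convex and nondecreasing. The ground-state energy density is $e_0=-\phi(0)$, where $\phi(0)=\phi(0^+)$. Define the freezing temperature and the entropy by
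$$T_c=\sup\{T\ge0:\phi(T)=\phi(0)\},\qquad s(e)=\inf_{T>0}\frac{\phi(T)+e}{T},$$
and put $\beta_c=1/T_c$. Since $\phi(T)\ge T\log2$, $T_c$ is finite.

An *algorithm* reads couplings one at a time and outputs a configuration $\hat S$. It is classical, may be adaptive and randomized, and may compute without limit between readings. It has *cost* $\tau$ if it reads at most $\tau N$ couplings on each level. For example, $t$ sweeps of single-spin Monte Carlo have cost $O(t)$ under any annealing schedule. Set
$$e(\tau)=\liminf_{N\to\infty}\ \inf_{\text{cost }\tau}N^{-1}\mathbb E H(\hat S).$$

The *truncated recursion* $\mathcal A_K$ works upward from single spins. In each block it evaluates all pairs of states kept in the two halves, and keeps the $K$ lowest. It outputs the best state of the top block. It has cost $K^2$, and in fact reads fewer than $2K^2N$ couplings in total. Let $e_K$ be the upper limit of its mean energy per spin as $N\to\infty$.

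**Theorem 1.** *We have $T_c>0$. As $\tau\to\infty$, with $K=\lfloor\sqrt\tau\rfloor$ and $L=\log\tau$,*
$$s(e(\tau))\sim\beta_c\,(e(\tau)-e_0)\sim\beta_c\,(e_K-e_0)\sim D(L),$$
*where*
$$D(L)=\frac12\sum_{l\ge0}2^{-l}\big(\beta_c\sqrt{v_l}-\sqrt L\big)_+^2. \tag{1}$$

Introduce the block size $\xi=(T_c^2L)^{1/\theta}$. For $\xi\ge1$,
$$D(L)=\tfrac12\beta_c^2\,\xi^{-\sigma}\,\Pi(\log_2\xi),\qquad \Pi(t)=\sum_{l\in\mathbb Z}2^{t-l}\big(2^{\theta(l-t)/2}-1\big)_+^2. \tag{2}$$
The function $\Pi$ is positive, continuous and $1$-periodic. It is not constant, because its second derivative jumps at the integers. In particular,
$$\log\tau\asymp s(e(\tau))^{-(1-\sigma)/\sigma}.$$
At $\sigma=1/2$ this is the exponent of Adam and Gibbs.

A Gaussian coupling of variance $v$, tilted by a Boltzmann factor at temperature $T$, has mean $-v/T$. In this sense all optimal algorithms fall out of equilibrium in the same way at the scale $\xi$.

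**Theorem 2.** *Let $\tau\to\infty$ with $N\ge\xi^2$. Consider algorithms of cost $\tau$ whose mean energy per spin is $e_0+(1+o(1))T_cD(L)$. For $2^l/\xi$ in any fixed compact subset of $(0,\infty)$, the average of $\mathbb E\,\epsilon_B(\hat S)$ over the blocks of level $l$ is $-(1+o(1))v_l/T_l$, where*
$$T_l=\max\{T_c,\sqrt{v_l/L}\}=T_c\max\{1,(2^l/\xi)^{\theta/2}\}. \tag{3}$$

When $\xi$ is comparable with $N$ there is a sharp threshold. Put
$$\lambda_*=\frac{\beta_c^2}{2}\,\max_{r=0,1,\dots}\ 2^{-r\theta}\sum_{i=0}^r2^{-i\sigma}. \tag{4}$$

**Theorem 3.** *As $N\to\infty$:*

*(i) For each $\lambda<\lambda_*$ there is $c>0$ such that any algorithm of cost $\exp(\lambda N^\theta)$ has $H(\hat S)\ge\min H+cN^\theta$ with probability tending to one.*

*(ii) If $K^2\ge\exp(\lambda_*N^\theta)$, then $\mathcal A_K$ has $\mathbb E[H(\hat S)-\min H]=o(N^\theta)$.*

*(iii) If $K\ge\exp(CN^\theta)$, with $C=C(\sigma)$ large enough, then $\mathcal A_K$ outputs the ground state with probability tending to one.*

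The maximum in (4) is never attained at $r=0$, so the bottleneck lies below the top of the hierarchy.

The proofs have a static part and an algorithmic part. The static part shows that, near the ground state of a large block, entropy is exchanged for energy at the rate $T_c$. The algorithmic part shows how much entropy can be carried from one level to the next at a given cost.

*Recursion for the spectrum* — From now on we replace $H$ by $-H$, which has the same law, and maximize. Rank $1$ denotes the largest value. A subscript $j$ denotes a generic block of level $j$. Constants $C,c$ may depend on $\sigma$ and on parameters held fixed.

An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(2^{-Mj})$ for every $M$. A quantity is $o(v_j)$ w.o.p. if its modulus is at most $\eta v_j$ w.o.p. for every $\eta>0$. Each $H_j(S)$ has variance $O(2^j)$, so $\max_S|H_j(S)|$ has $L^2$ norm $O(2^j)$. The exceptional events are therefore negligible in mean energies.

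We use Gaussian concentration [13]: a $1$-Lipschitz function of independent standard Gaussians differs from its median, or from its mean, by more than $t$ with probability at most $2e^{-t^2/2}$. Let $\gamma_{m:n}$ be the $m$-th largest of independent standard Gaussians $\gamma_1,\dots,\gamma_n$. If $m\le n/2$ or $m=n=1$, then
$$\mathbb P\big(|\gamma_{m:n}-\sqrt{2\log(n/m)}|>C+t\big)\le2e^{-t^2/2}. \tag{5}$$
Indeed, $\gamma_{m:n}$ is $1$-Lipschitz, and Markov's inequality bounds its median by $\sqrt{2\log(n/m)}$. For $m\le n/2$, let $u$ satisfy $\mathbb P(\gamma_1\ge u)=m/n$. A binomial variable with integer mean $m$ has median $m$, so the median of $\gamma_{m:n}$ is at least $u\ge\sqrt{2\log(n/m)}-C$.

The *profile* of a finite list is the function whose value at $y\in\mathbb R$ is its $\lceil e^y\rceil$-th largest entry, or $-\infty$ if there is no such entry. Let $h_B$ be the profile of $H_B$, let $\hat h_B$ be its concave envelope, and let $p_B$ be the profile of the merged list $H_{B'}+H_{B''}$. For nonincreasing functions that are constant on $(-\infty,0]$, define
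$$(f\oplus g)(y)=\sup_z\,[f(z)+g(y-z)],\qquad \mathcal N_jg(y)=\sup_{x\ge0}\,\big[g(y_++x)+\sqrt{2v_jx}\big].$$
Both operations preserve concavity. Put $g_B=\hat h_{B'}\oplus\hat h_{B''}$.

For $a,b\ge0$, write $f\preceq_{a,b}g$ if $f(y)\le g(y-a)+b$ for all $y$. The errors $(a,b)$ add along chains of such relations. Since $\sqrt x\le\sqrt{(x-a)_+}+\sqrt a$,
$$f\preceq_{a,b}g\quad\Longrightarrow\quad\mathcal N_jf\preceq_{a,\,b+\sqrt{2v_ja}}\mathcal N_jg. \tag{6}$$

**Lemma 1.** *For blocks of level $j\ge1$ there are numbers $a_j=O(j^2)$ and random variables $b_B$, with*
$$\mathbb P\big(b_B>C\sqrt{v_j}\,(j+t)\big)\le e^{-t^2}\qquad(t\ge0),$$
*such that each of the pairs $(p_B,g_B)$, $(h_B,\mathcal N_jg_B)$ and $(h_B,\hat h_B)$ satisfies $\preceq_{a_j,b_B}$ in both directions.*

*Proof.* Put $n=2^j$ and $q=h_{B'}\oplus h_{B''}$. Divide ranks into the shells $I_0=\{1\}$ and $I_d=(2^{d-1},2^d]$, $1\le d\le n$.

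We first treat the merging. Counting pairs gives $q\le p_B$. Conversely, the pairs of ranks with total energy at least $p_B(y)$ form a down-set of at least $e^y$ elements. At least $e^y/(n+1)$ of them have their first rank in the same shell. The down-set therefore contains a rectangle with corner $(1,1)$ and at least that area. Hence $p_B\preceq_{\log(n+1),0}q$.

Next we add the couplings. Let $\sqrt{v_j}\gamma_i$ be the coupling attached to rank $i$ of the merged list. The $\gamma_i$ are independent standard Gaussians. Let $W_B$ be the maximum of $|\gamma_{2^r:2^d}-\sqrt{2(d-r)\log2}|$ over $0\le r<d\le n$ and $r=d=0$.

Given $y_+\le z\le n\log2$, take $d=\lfloor z/\log2\rfloor$ and $r=(\lfloor y_+/\log2\rfloor-1)_+$. Among the first $2^d$ merged states, at least $2^r\ge e^y/4$ have energy at least
$$p_B(z)+\sqrt{2v_j(z-y_+)}-\sqrt{v_j}\,(W_B+2).$$
Conversely, some shell $I_d$ of the merged list supplies $2^r\ge e^y/(2n+2)$ of the best $\lceil e^y\rceil$ states of $B$, with $r\le(d-1)_+$. One of these has $\gamma_i\le\gamma_{2^r:2^d}$, and its merged energy is at most $p_B((d-1)_+\log2)$. Thus
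$$h_B(y)\le\mathcal N_jp_B(r\log2)+\sqrt{v_j}\,(W_B+2).$$
By (6), $h_B$ and $\mathcal N_jq$ are therefore related in both directions, with errors $\alpha_j=Cj$ and $\omega_B=\sqrt{v_j}(W_B+C\sqrt j)$.

It remains to prove $\hat h_B\preceq_{a_j,b_B}h_B$, which we do by induction. At level $0$ it holds with errors $(\log2,0)$. The errors of the two halves do not add, for the same reason as in the Shapley–Folkman lemma [14]. The supremum defining $g_B(y)$ is that of a piecewise linear function. It is attained where one of the two arguments is a vertex or endpoint of its polygon, and there $\hat h=h$. So
$$q\le g_B\preceq_{a_{j-1},b^*}q,\qquad b^*=\max(b_{B'},b_{B''}).$$
Since $\mathcal N_jg_B$ is concave, we obtain the chain
$$h_B\le\hat h_B\preceq_{\alpha_j,\omega_B}\mathcal N_jg_B\preceq_{a_{j-1},\,b^*+\sqrt{2v_ja_{j-1}}}\mathcal N_jq\preceq_{\alpha_j,\omega_B}h_B.$$
All the claimed relations follow with
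$$a_j=a_{j-1}+2\alpha_j,\qquad b_B=b^*+2\omega_B+\sqrt{2v_ja_{j-1}}.$$
Summing over levels gives $b_B\le C\sqrt{v_j}\,(j+\max_{A\subseteq B}W_A)$. The tail estimate follows from (5) and a union bound over at most $8^j$ variables. ∎

For $T\ge0$ set
$$F_B(T)=\sup_y\,[h_B(y)+Ty]=\max_S\,[H_B(S)+T\log\operatorname{rank}_B(S)].$$
This is a convex function of $T$. Summing the harmonic series shows that it differs from $T\log\sum_Se^{H_B(S)/T}$ by at most $T\log(1+2^j)$. Hence $2^{-j}\mathbb EF_j(T)\to\phi(T)$. The right derivative $\Sigma_B(T)\in[0,2^j]$ maximizes $\hat h_B(y)+Ty$, and plays the role of the entropy of the block.

Consider also the convex function
$$G_B(T)=\sup_y\,[\mathcal N_jg_B(y)+Ty]=\max_{z\ge x\ge0}\,\big[g_B(z)+Tz+\sqrt{2v_jx}-Tx\big].$$
For $T>0$, the maximum without the constraint $z\ge x$ is attained at $z=\Sigma_{B'}(T)+\Sigma_{B''}(T)$ and $x=v_j/2T^2$. If this point violates the constraint, concavity gives a maximizer with $z=x$. Therefore
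$$R_B(T)=\Big(\Sigma_{B'}(T)+\Sigma_{B''}(T)-\frac{v_j}{2T^2}\Big)_+$$
is a subgradient of $G_B$ at $T$.

By Lemma 1, $|F_B(T)-G_B(T)|\le b_B+a_jT$. Comparing difference quotients gives, for $0<T<T'\le T_c+1$,
$$\Sigma_B(T)\le R_B(T')+\frac{\rho_B}{T'-T},\qquad \Sigma_B(T')\ge R_B(T)-\frac{\rho_B}{T'-T}, \tag{7}$$
where $\rho_B=2b_B+2a_j(T_c+1)$. Every $L^\nu$ norm of $\rho_j$ with $\nu<\infty$ is $O(j^2\sqrt{v_j})$, and $\rho_j\le v_j^{3/4}$ w.o.p. Up to these errors, the entropy follows a Derrida–Retaux recursion [15] with a growing threshold.

*The edge of the spectrum* — We need the spectrum on the scale $v_j$, which is finer than the scale $2^j$ of thermodynamics.

**Lemma 2.** $T_c>0$.

*Proof.* For small $t>0$ put $t_j=t+t/(j+1)$ and $Y_B=8t^2\Sigma_B(t_j)/v_j$. By (7),
$$Y_B\le\big(2^{-\theta}(Y_{B'}+Y_{B''})-1\big)_++8t\,j(j+1)\rho_B/v_j.$$
Fix $\nu>1/\theta$. For $x,y\ge0$, separating the cases $\min(x,y)\le1$ and $\min(x,y)>1$ gives
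$$\big(2^{-\theta}(x+y)-1\big)_+^\nu\le2^{-\theta\nu}(x^\nu+y^\nu)+(2xy)^\nu.$$
Choose $\eta>0$ so that $\kappa=[2^{1-\theta\nu}+(2\eta)^\nu]^{1/\nu}<1$. The halves are independent, so $\|Y_{j-1}\|_\nu\le\eta$ implies $\|Y_j\|_\nu\le\kappa\eta+Ct$, with $C$ independent of $j$ and $t$. Also $Y_0\le8t^2$. For small $t$ we thus have $\|Y_j\|_\nu\le\eta$ for all $j$. Then
$$\mathbb E[F_j(t)-F_j(0)]\le t\,\mathbb E\Sigma_j(t)=O(v_j)=o(2^j),$$
so $\phi(t)=\phi(0)$. ∎

It follows that
$$s(e_0+\delta)\sim\beta_c\delta\qquad(\delta\downarrow0). \tag{8}$$
For the upper bound, take $T=T_c$ in the definition of $s$. For the lower bound, fix $T'>T_c$. The ratio $[\phi(T)-\phi(0)+\delta]/T$ is at least $\delta/T'$ for $T\le T'$, and by convexity it is at least a positive constant for $T>T'$.

**Lemma 3.** *If $0<T<T_c$, then $\Sigma_j(T)=o(v_j)$ w.o.p. If $T>T_c$, then $\Sigma_j(T)\ge c2^j$ w.o.p. for some $c>0$.*

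*Proof.* For $T>T_c$, use $T\Sigma_j(T)\ge F_j(T)-F_j(0)$. The right side has mean of order $2^j$, and Lipschitz constant $O(2^{j/2})$ in the standardized couplings. Concentration gives the claim.

For $T<T_c$ we bound the mean, turn this into a bound w.o.p., and then improve that bound to zero.

*Step 1.* Take $T+\delta<T_c$ and $t_l=T+\delta l/(l+1)$. By (7),
$$\mathbb E\Sigma_l(t_l)\ge2\,\mathbb E\Sigma_{l-1}(t_{l-1})-\frac{v_l}{2T^2}-o(v_l).$$
Since $\phi(T_c)=\phi(0)$, convexity gives $2^{-l}\mathbb E\Sigma_l(t_l)\to0$. Divide by $2^l$ and sum over $l>j$. This gives $\limsup_j\mathbb E\Sigma_j(T)/v_j\le1/[2T^2(2^\sigma-1)]$. Since $\Sigma_j$ is nondecreasing in $T$, for every $T<T_c$ we have
$$\mathbb E\Sigma_j(T)\le(m_c+o(1))\,v_j,\qquad m_c=\frac{\beta_c^2}{2(2^\sigma-1)}. \tag{9}$$

*Step 2.* We use an elementary inequality in the spirit of Maurey's property $(\tau)$ [16]. Let $\mathbf r$ have independent coordinates in $[0,n]$, with $n\ge1$. Let $X$ be convex, nondecreasing and $1$-Lipschitz in each real coordinate. Then
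$$\log\mathbb E\,e^{X(\mathbf r-\mathbf 1)/n^2}\le\mathbb EX(\mathbf r)/n^2. \tag{10}$$
In one dimension, put $U=X(r-1)$ and let $U'$ be an independent copy. With $X'$ the right derivative,
$$\operatorname{Var}U=\mathbb E(U-U')_+^2\le n^2\,\mathbb E\,X'(r-1)^2\le n^2\,\mathbb E[X(r)-U].$$
Since $|U-\mathbb EU|\le n$ and $e^x\le1+x+x^2$ for $x\le1$, (10) follows. In general we integrate one coordinate at a time, because partial averages of $X$ keep its three properties.

Now take $T+2\delta<T_c$. Put $T^*=T+\delta$, $i=\lfloor\theta j/4\rfloor$ and $c_l=v_l/2T^{*2}$. For a sub-block $A$ of level $l\in[i,j]$, define
$$R_A^\pm=R_A\big(T^*\pm(l-i)\delta/j\big).$$
W.o.p. all these blocks have $\rho_A\le v_l^{3/4}$. For $l>i$, the shift of temperature changes the threshold $c_l$ by at least $cv_l/j$. This dominates the errors $O(jv_l^{3/4})$ in (7), so for large $j$
$$R^-_A\le(R^-_{A'}+R^-_{A''}-c_l-2)_+,\qquad R^+_A\ge(R^+_{A'}+R^+_{A''}-c_l)_+.$$

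Let $X$ be the output at level $j$ of the exact recursion $X_A=(X_{A'}+X_{A''}-c_l)_+$, as a function of its inputs at level $i$. Let $\mathbf r$ consist of the independent variables $R_A(T^*)\in[0,2^i]$ at level $i$. By induction and one more use of (7), w.o.p.
$$\Sigma_j(T)\le X(\mathbf r-\mathbf 1)+o(v_j),\qquad X(\mathbf r)\le\Sigma_j(T+2\delta)+o(v_j).$$
Since $X(\mathbf r)\le2^j$, (9) gives $\mathbb EX(\mathbf r)\le(m_c+o(1))v_j$. Apply (10) with $n=2^i\le v_j^{1/4}$. It shows that $X(\mathbf r-\mathbf 1)$ exceeds $\mathbb EX(\mathbf r)+v_j^{3/4}$ with probability at most $\exp(-v_j^{1/4})$. Thus $\Sigma_j(T)\le m_cv_j+o(v_j)$ w.o.p.

*Step 3.* Let $\mu(T)$ be the infimum of the numbers $y$ such that $\Sigma_j(T)\le yv_j$ w.o.p. We have shown that $\mu\le m_c$ on $(0,T_c)$. For $T<T'<T_c$, (7) gives
$$\mu(T)\le\Big(2^\sigma\mu(T')-\frac1{2T'^2}\Big)_+\le\Big(\mu(T')-\frac1{2T'^2}+\frac1{2T_c^2}\Big)_+.$$
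For $T'\le(T+T_c)/2$ the decrement is bounded below, however close the two temperatures are. Inserting sufficiently many temperatures between $T$ and $(T+T_c)/2$ gives $\mu(T)=0$. ∎

We record three consequences, each valid w.o.p. and in the mean:
$$F_j(T)=F_j(0)+o(v_j)\qquad(T<T_c), \tag{11}$$
$$h_j(y)\ge F_j(0)-T_cy-o(v_j)\qquad(0\le y\le Cv_j), \tag{12}$$
$$F_B(0)=F_{B'}(0)+F_{B''}(0)+\tfrac12\beta_cv_j+o(v_j). \tag{13}$$
In (12) the constant $C$ is arbitrary and the error is uniform in $y$.

Equation (11) follows from $F_j(T)-F_j(0)\le T\Sigma_j(T)$. For (12), take $T>T_c$. The function $\hat h_j(y)+Ty$ is nondecreasing up to $\Sigma_j(T)\ge c2^j$, and $h_j(y)\ge\hat h_j(y+a_j)-b_j$. Then let $T\downarrow T_c$.

For (13), use $F_B(0)=\max_{z\ge0}[g_B(z)+\sqrt{2v_jz}]+o(v_j)$. The choice $z=\beta_c^2v_j/2$ and (12) give the lower bound. The inequality $\sqrt{2v_jz}\le Tz+v_j/2T$ and (11) give the upper bound as $T\uparrow T_c$.

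Summing (13) gives, uniformly in $k\ge j$ as $j\to\infty$,
$$2^{-k}\mathbb EF_k(0)=2^{-j}\mathbb EF_j(0)+\frac{\beta_c}2\sum_{l=j+1}^k2^{-l}v_l+o(2^{-j\sigma}). \tag{14}$$
For $k=\infty$ the left side is $\phi(0)$.

*Limits on all algorithms* — Fix an algorithm of cost $\tau=e^L\ge1$. Let $u_l$ be the average of $\mathbb E\,\epsilon_B(\hat S)$ over blocks of level $l$, and put $x_l=u_l^2/2v_l$. This is the entropy spent in selecting such a coupling. It is limited both by the ranks of the states used and by the number of readings.

**Lemma 4.** *Let $\bar y_j$ be the average of $\mathbb E\log\operatorname{rank}_A(\hat S)$ over blocks $A$ of level $j$. For $1\le j<J\le k$ and $1\le i\le J$,*
$$\sum_{l=j+1}^J2^{-l}x_l\le2^{-j}(\bar y_j+Cj), \tag{15}$$
$$\sum_{l=i}^J2^{-l}x_l\le2^{-i}(L+CJ). \tag{16}$$

*Proof.* In either case let
$$V(S)=\sum_l\frac{u_l}{v_l}\sum_{B\text{ of level }l}\epsilon_B(S),\qquad w=N\sum_l2^{-l}x_l,$$
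with $l$ in the stated range. For fixed $S$ the variance of $V(S)$ is $2w$, whereas $\mathbb EV(\hat S)=2w$. We use the standard change-of-measure bound. If the probability distribution $\pi$ is independent of the couplings in $V$, then for real $\alpha$
$$\mathbb E\big[\pi(\hat S)e^{\alpha V(\hat S)}\big]\le\mathbb E\sum_S\pi(S)e^{\alpha V(S)}=e^{\alpha^2w}. \tag{17}$$
With $\alpha=1$, Jensen's inequality gives $w\le-\mathbb E\log\pi(\hat S)$.

For (15), take $\pi(S)$ proportional to $\prod_A1/\operatorname{rank}_A(S)$, the product being over level $j$. The normalization is at most $1+2^j$ per block.

For (16), let the algorithm finish by reading all couplings of its output. Its cost is then at most $2\tau$. In each block $A$ of level $i$, label the configurations $1,2,\dots$ in the order in which they first occur within a reading of level $l\in[i,J]$. Such a reading creates at most $2^{l-i}$ labels. The labels $n_A$ of the output therefore satisfy
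$$\sum_An_A\le MN2^{-i},\qquad M=2^{J+2}\tau.$$

We may generate the couplings of these levels from independent Gaussian arrays indexed by tuples of labels. Each new reading then uses an unused entry, whose index is determined before its value is seen. So the law of the whole run is unchanged.

In this construction $V$ is a function of the labels, and (17) applies to a fixed distribution on labels. Take
$$\pi(\mathbf n)=\prod_A(e^{1/M}-1)\,e^{-n_A/M}.$$
At the output, $-\log\pi\le N2^{-i}(\log M+1)$. This proves (16). ∎

*Proof of the lower bound in Theorem 1, and of Theorem 2.* Fix $\delta\in(0,1)$ and choose $j$ with $2^j\le\delta\xi<2^{j+1}$. Put $J=2j$, so that $J\le k$ when $N\ge\xi^2$. Then $L\asymp v_j$ and $D=D(L)\asymp2^{-j\sigma}$. The errors below are uniform in $N$ and in the algorithm.

Applied to a single level, (16) gives $x_l\le L+Cl$. Hence the levels above $J$ contribute $O(2^{-J\sigma})=o(D)$ to the energy per spin. At level $j$ we use
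$$H_A(\hat S)\le F_A(T)-T\log\operatorname{rank}_A(\hat S). \tag{18}$$
For $T<T_c$, (11) and (15) then give
$$N^{-1}\mathbb EH(\hat S)\le2^{-j}\mathbb EF_j(0)+\sum_{l=j+1}^J2^{-l}(u_l-Tx_l)+o(D).$$
By (16), $\sum_{l=j+1}^J2^{-l}x_l=O(D)$. We may therefore replace $T$ by $T_c$.

The temperatures $T_l$ of (3) serve as Lagrange multipliers. They are nondecreasing, and $T_j=T_c$. Multiply (16) by $T_i-T_{i-1}$ and sum over $j<i\le J$. Since $\sum_{i>j}2^{-i}(T_i-T_{i-1})=\frac12\sum_{l>j}2^{-l}(T_l-T_c)=O(2^{-j})$, we get
$$\sum_{l=j+1}^J2^{-l}(T_l-T_c)\,x_l\le\frac L2\sum_{l>j}2^{-l}(T_l-T_c)+o(D).$$
We also have the two identities
$$u_l-T_lx_l=\frac{v_l}{2T_l}\Big[1-\Big(\frac{T_lu_l}{v_l}-1\Big)^2\Big],$$
$$\frac{v_l}{2T_l}+\frac L2(T_l-T_c)=\frac{\beta_cv_l}2-\frac{T_c}2\big(\beta_c\sqrt{v_l}-\sqrt L\big)_+^2.$$
Combining these with (14) yields
$$\phi(0)-\frac{\mathbb EH(\hat S)}N\ge T_cD+\sum_{l=j+1}^J\frac{2^{-l}v_l}{2T_l}\Big(\frac{T_lu_l}{v_l}-1\Big)^2-o(D). \tag{19}$$
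Thus $e(\tau)-e_0\ge(1-o(1))T_cD$.

Under the hypothesis of Theorem 2, the sum in (19) is $o(D)$. Its coefficients are of order $D$ when $2^l\asymp\xi$. Since $\delta$ is arbitrary, Theorem 2 follows. ∎

*Proof of Theorem 3(i).* We may assume $\lambda>0$. Let $r$ attain the maximum in (4), and put $i=k-r$ and $\kappa=\lambda/\lambda_*<1$. Let $V(S)$ be $\beta_c$ times the sum of the couplings of $S$ on levels $i,\dots,k$. Its variance is $2w$, with $w=2^r\lambda_*v_k$, and (17) holds for this $V$.

Let $Y=\sum_A\log\operatorname{rank}_A(\hat S)$, summed over level $i-1$, and fix $\alpha\in(\kappa,1)$. Apply Markov's inequality to (17), first with the distribution on labels and exponent $1$, then with the distribution on ranks and exponent $\alpha$. With probability tending to one,
$$V(\hat S)\le(1+\kappa)w+o(v_k),\qquad Y\ge\alpha V(\hat S)-\alpha^2w-o(v_k).$$
By (11), (13) and (18), for $T<T_c$ we then have
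$$\begin{aligned}\max H-H(\hat S)&\ge T_c\,(w-V(\hat S))+TY-o(v_k)\\&\ge\big[T\alpha(1+\kappa-\alpha)-T_c\kappa\big]\,w-o(v_k).\end{aligned}$$
At $T=T_c$ the bracket equals $T_c(1-\alpha)(\alpha-\kappa)>0$. It is therefore positive for $T$ close enough to $T_c$. ∎

*The truncated recursion* — We first show that truncation does no harm in blocks with $v_j$ small compared with $\log K$. Such blocks can have far more than $K$ states.

**Lemma 5.** *In a block $B$ of level $j$, w.o.p. every configuration $S$ and every sub-block $A$ satisfy*
$$\sqrt{\log\operatorname{rank}_A(S)}\le\sqrt{\log\operatorname{rank}_B(S)}+C\sqrt{v_j}.$$

*Proof.* At levels at most $\theta j$, every log-rank is at most $v_j$. Put $T=T_c/2$. By Lemmas 1 and 3 and a union bound, w.o.p. each sub-block $A$ of level $l>\theta j$ satisfies, with $v=v_l$,
$$a_l,\ b_A,\ \Sigma_{A'}(T)+\Sigma_{A''}(T)\le v,\qquad \gamma_i\le\sqrt{2\log i}+\sqrt v\ \text{ for all }i.$$
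Here the $\gamma_i$ are as in Lemma 1. The last condition fails with probability at most $(1+2^l)e^{-v/2}$.

Let $S$ have log-rank $y$ in $A$ and log-rank $z$ in the merged list of $A$. Lemma 1 gives
$$g_A(y+v)-v\le H_A(S)\le g_A(z-v)+\sqrt{2vz}+2v.$$
The concave function $g_A$ has slope at most $-T$ beyond $v$. Hence
$$T(z-y-2v)\le\sqrt{2vz}+3v,$$
this being trivial when $z\le y+2v$. It follows that $\sqrt z\le\sqrt y+C\sqrt v$. The log-ranks of $S$ in $A'$ and $A''$ are at most $z$. Summing over the levels proves the lemma. ∎

A configuration whose rank is at most $K$ in every sub-block is never discarded by $\mathcal A_K$. Applying Lemma 5 to the ground state proves Theorem 3(iii).

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $j\le k$ and $\log K\ge C_0v_j$. Suppose that numbers $x_l\in[2,\beta_c^2v_l/2]$, $j<l\le k$, satisfy*
$$y_l:=\sum_{i=l+1}^k2^{l-i}x_i\le\log K\qquad(j\le l\le k).$$
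*Then, uniformly as $j\to\infty$, the output of $\mathcal A_K$ obeys*
$$\frac{\mathbb E[\max H-H(\hat S)]}N\le\frac{T_c}2\sum_{l=j+1}^k2^{-l}\big(\beta_c\sqrt{v_l}-\sqrt{2x_l}\big)^2+o(2^{-j\sigma}).$$

*Proof.* Put $n_l=\lceil e^{y_l}\rceil\le K$. Let $E_l$ be the mean of the $n_l$-th largest energy kept at level $l$. Since $y_j\le m_cv_j$, the list at level $j$ has at least $n_j$ entries for large $j$. If $C_0$ is large, Lemma 5 shows that w.o.p. it contains the true best $n_j$ states. By (12),
$$E_j\ge\mathbb EF_j(0)-T_cy_j-o(v_j).$$

For $l>j$, consider the $n_{l-1}^2$ pairs formed from the best $n_{l-1}$ states kept in each half. Their new couplings are independent of the lower levels. Since $2y_{l-1}=x_l+y_l$, we have $n_{l-1}^2/n_l\ge e^{x_l}/2\ge2$. Selecting the $n_l$ largest couplings and using (5) gives
$$E_l\ge2E_{l-1}+\sqrt{2v_lx_l}-C\sqrt{v_l}.$$
Divide by $2^l$ and sum. Using $n_k=1$ and the definition of $y_j$, we find
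$$\frac{\mathbb EH(\hat S)}N\ge2^{-j}\mathbb EF_j(0)+\sum_{l=j+1}^k2^{-l}\big(\sqrt{2v_lx_l}-T_cx_l\big)-o(2^{-j\sigma}).$$
Subtracting this from (14) and completing the square proves the lemma. ∎

*End of the proofs of Theorems 1 and 3.* For Theorem 1, take the largest $j$ with $C_0v_j\le\log K$, so that $2^j\asymp\xi$. Choose
$$x_l=\min\{\beta_c^2v_l/2,\ \log K\}.$$
These numbers satisfy the conditions of Lemma 6 for large $K$. Letting $k\to\infty$ and using (2), we get
$$e(\tau)-e_0\le e_K-e_0\le T_cD(2\log K)+o(\xi^{-\sigma})=(1+o(1))\,T_cD(L).$$
Together with (19), (8) and Lemma 2, this proves Theorem 1.

For Theorem 3(ii), choose $x_l=\beta_c^2v_l/2$. By (4), $2y_l\le\lambda_*v_k\le2\log K$ for every $l$. Apply Lemma 6 with $k-j$ a sufficiently large constant. The sum vanishes, and the error in the total energy is $o(N^\theta)$. ∎

*Conclusions* — In the Gaussian HREM, the cost of preparing a low-energy state is fixed asymptotically by the entropy at that energy, even when the dynamics may be chosen freely. The relations $s\,\xi\asymp\xi^\theta$ and $\log\tau\asymp\xi^\theta$ are those of the mosaic picture [2,3], with the barrier exponent equal to the surface exponent. The factor $\Pi$ records the discrete scales of the lattice. By Theorem 2, an optimal algorithm equilibrates the couplings at $T_c$ on the scales just below $\xi$ and leaves those just above $\xi$ progressively hotter.

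Our results concern reaching an energy, and do not address sampling the Gibbs measure. The lower bound applies to local Monte Carlo, but we do not claim that local moves attain it. Three problems seem natural: the sharp constant for the exact ground state, which is at least $\lambda_*$; the extension to the binomial couplings used numerically in [7]; and the effect of quantum queries.

**References**

[1] G. Adam and J. H. Gibbs, J. Chem. Phys. **43**, 139 (1965).

[2] T. R. Kirkpatrick, D. Thirumalai and P. G. Wolynes, Phys. Rev. A **40**, 1045 (1989).

[3] J.-P. Bouchaud and G. Biroli, J. Chem. Phys. **121**, 7347 (2004).

[4] A. Montanari and G. Semerjian, J. Stat. Phys. **125**, 23 (2006).

[5] A. Ninarello, L. Berthier and D. Coslovich, Phys. Rev. X **7**, 021039 (2017).

[6] M. Wyart and M. E. Cates, Phys. Rev. Lett. **119**, 195501 (2017).

[7] M. Castellana, A. Decelle, S. Franz, M. Mézard and G. Parisi, Phys. Rev. Lett. **104**, 127206 (2010); arXiv:0912.3634.

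[8] M. Castellana, *Rigorous results for hierarchical models of structural glasses*, arXiv:1403.5667.

[9] R. Pemantle, Ann. Appl. Probab. **19**, 1273 (2009).

[10] L. Addario-Berry and P. Maillard, *The algorithmic hardness threshold for continuous random energy models*, arXiv:1810.05129.

[11] A. Legrand and P. Maillard, *Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model*, arXiv:2402.04917.

[12] D. A. Huse and D. S. Fisher, Phys. Rev. Lett. **57**, 2203 (1986).

[13] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

[14] R. M. Starr, Econometrica **37**, 25 (1969).

[15] B. Derrida and M. Retaux, J. Stat. Phys. **156**, 268 (2014); see also P. Collet, J.-P. Eckmann, V. Glaser and A. Martin, Commun. Math. Phys. **94**, 353 (1984).

[16] B. Maurey, Geom. Funct. Anal. **1**, 188 (1991).
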